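# How Much Is an Uneven Average Worth? Monte Carlo Objectives beyond Majorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattei and Frellsen (2022) used majorisation to compare Monte Carlo objectives built on non-uniform averages of importance weights. Their result shows that coefficients $\alpha_1,\dots,\alpha_K$ do at least as well as a uniform average of $m$ samples when $\max_i\alpha_i\le 1/m$. We determine how far this guarantee can be pushed. For $m\ge100$, the comparison holds for all i.i.d. weights, or all infinite exchangeable sequences of weights, if and only if $\prod_i(1-\alpha_i)\ge(1-1/m)^m$. Only a finite mean is assumed. The number of samples guaranteed in this way can be nearly the square of what the convex order certifies. If the effective sample size $E=1/\sum_i\alpha_i^2$ is at least $107$, this number lies between $\lfloor E-\frac23\sqrt E\rfloor$ and $E$, and the constant $2/3$ is optimal. The worst weights are those that are constant except for a rare value close to zero.

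## 1. Introduction

The likelihood of a latent variable model is usually an intractable integral. Importance weighted variational inference replaces it by an average of random weights, and maximises the expected logarithm of this average (Burda, Grosse and Salakhutdinov, 2016). The resulting *Monte Carlo objective (MCO)* is a lower bound on the log-likelihood, and it tightens as samples are added.

The average is not always uniform. Unequal coefficients appear when a sample is used several times, when estimates from batches of different sizes are averaged, or when old samples are discounted. Mattei and Frellsen (2022, Corollary 1) proved that, for exchangeable weights, evening out the coefficients in the sense of majorisation tightens the bound. Unevenness therefore has a cost, and we would like to know it: *how many uniformly averaged samples is a non-uniform average guaranteed to be worth?*

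Two answers suggest themselves. Majorisation gives $1/\max_i\alpha_i$, which is rigorous. Matching variances gives $1/\sum_i\alpha_i^2$, which can be quadratically larger. Mattei and Frellsen gave good reasons to distrust the second answer: a smaller variance can come with an arbitrarily looser bound, and the weights met in practice often appear to have infinite variance. We show that neither answer is exact, and that the second is nevertheless close to the truth, even when the variance is infinite.

### 1.1. Contributions and organisation of the paper

Section 2 sets up the problem and checks that the convex order cannot certify more than majorisation does. We then proceed as follows.

- Section 3 gives a two-point example that limits every possible guarantee. Our main result (Theorem 1) says that this limit is attained for all $m\ge100$. We deduce the sharp correction to the effective sample size, and show that two natural extensions are false.
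- Section 4 reduces Theorem 1 to an inequality for a function of one variable. Along the way, we find that the variance gives a valid guarantee for infinitely divisible weights.
- Section 5 proves the inequality, using the fact that a positive random variable cannot be very skewed to the left.

## 2. Non-uniform Monte Carlo objectives

### 2.1. General setting and notations

Let $\mathbf w=(w_i)_{i\ge1}$ be positive random variables with joint law $Q$ and common finite mean $\mu$. In a latent variable model, $w_i=p(\mathbf x,\mathbf z_i)/q(\mathbf z_i|\mathbf x)$ and $\mu=p(\mathbf x)$. For $\boldsymbol\alpha$ in the simplex $\Delta_K$ and an integer $m\ge1$, write $R_m=(w_1+\dots+w_m)/m$ and

$$
\mathcal L_{\boldsymbol\alpha}(Q)=\mathbb E\Big[\log\sum_{i=1}^K\alpha_iw_i\Big],\qquad \mathcal L_m(Q)=\mathbb E[\log R_m].
$$

Both quantities belong to $[-\infty,\log\mu]$. The *effective sample size* of Kish (1965) is $\mathrm{ESS}(\boldsymbol\alpha)=1/\sum_i\alpha_i^2$.

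**Definition 1 (guaranteed sample size).** We denote by $m^*(\boldsymbol\alpha)$ the largest integer $m$ such that $\mathcal L_{\boldsymbol\alpha}(Q)\ge\mathcal L_m(Q)$ whenever the weights are i.i.d.

Concavity of the logarithm gives $m^*(\boldsymbol\alpha)\ge1$, and we will see that $m^*(\boldsymbol\alpha)$ is finite.

### 2.2. A brief history of the comparison

The result of Mattei and Frellsen (2022) rests on a theorem of Marshall and Proschan (1965), which orders weighted averages of exchangeable variables for all convex functions at once. Related convexity arguments have since been applied to ensembles (Mattei and Garreau, 2025) and to quasi-arithmetic means (Barczy and Páles, 2026). The link between variance and tightness comes from asymptotic expansions under moment conditions (see e.g. Domke and Sheldon, 2018).

Finer non-asymptotic results exist in two neighbouring settings. Lamkin and Tkocz (2020) and Gonçalves, Madrid and Ramos (2026) study how moments of *uniform* averages vary with the sample size. Brazitikos, Tang and Tkocz (2026) study moments of non-uniform sums of *exponential* variables. For non-uniform averages with an arbitrary weight distribution, we know of no earlier criterion for $\mathcal L_{\boldsymbol\alpha}\ge\mathcal L_m$ that goes beyond majorisation.

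### 2.3. Warm-up: what the convex order can certify

Recall that $R\preceq_{\mathrm{CX}}R'$ means that $\mathbb E[\phi(R)]\le\mathbb E[\phi(R')]$ for every convex $\phi$.

**Proposition 1 (the limit of the convex order).** *We have $\boldsymbol\alpha^T\mathbf w\preceq_{\mathrm{CX}}R_m$ for all i.i.d. weights if and only if $\max_i\alpha_i\le1/m$.*

*Proof.* If $\max_i\alpha_i\le1/m$, then $\boldsymbol\alpha$ is majorised by $(1/m,\dots,1/m,0,\dots,0)$, and the theorem of Marshall and Proschan (1965) applies. Conversely, let $w_i=2$ with probability $p$ and $w_i=1$ otherwise, and take $\phi(x)=(x-1-1/m)_+$. Then $\mathbb E[\phi(R_m)]=O(p^2)$ as $p\to0$, whereas $\mathbb E[\phi(\boldsymbol\alpha^T\mathbf w)]\ge p(\max_i\alpha_i-1/m)_+$. ∎

Any improvement must therefore use more about the logarithm than its concavity.

## 3. The exact worth of a non-uniform average

### 3.1. An obstruction: rare small weights

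**Example 1 (rare small weights).** Let the weights be i.i.d., equal to $\varepsilon\in(0,1)$ with probability $p$ and to $1$ otherwise. As $p\to0$,

$$
\mathcal L_{\boldsymbol\alpha}-\mathcal L_m=p\Big[\sum_i\log\big(1-(1-\varepsilon)\alpha_i\big)-m\log\Big(1-\frac{1-\varepsilon}m\Big)\Big]+O(p^2).
$$

If $\mathcal L_{\boldsymbol\alpha}\ge\mathcal L_m$ for all such weights, the bracket is nonnegative. Letting $\varepsilon\to0$ gives

$$
\prod_{i=1}^K(1-\alpha_i)\ \ge\ \Big(1-\frac1m\Big)^m. \tag{1}
$$

Condition (1) is thus necessary for every $m$. It comes from weights of vanishing variance, so one might expect heavier tails to impose further conditions. For $m\ge100$, they do not.

### 3.2. There is no other obstruction

**Theorem 1 (exact comparison with a uniform average).** *Let $m\ge100$ and $\boldsymbol\alpha\in\Delta_K$. The following are equivalent.*

1. *Inequality (1) holds.*
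2. *$\mathcal L_{\boldsymbol\alpha}(Q)\ge\mathcal L_m(Q)$ for every infinite exchangeable sequence of positive weights with finite mean.*
3. *$\mathcal L_{\boldsymbol\alpha}(Q)\ge\mathcal L_m(Q)$ for all i.i.d. positive weights that take two values.*

The implication 2 ⇒ 3 is immediate, and 3 ⇒ 1 is Example 1. Sections 4 and 5 prove 1 ⇒ 2. The remaining statements of this section are proved in Appendix A.

**Example 2 (three different answers).** Take $K=1000$ and $\alpha_1=1/20$, with the other coefficients equal. Majorisation certifies $20$ samples, and the effective sample size is about $293.8$. The exact answer is $m^*(\boldsymbol\alpha)=287$.

The next result shows how much the variance can overstate the truth in general.

**Corollary 1 (the sharp correction to the effective sample size).** *Write $E=\mathrm{ESS}(\boldsymbol\alpha)$. We always have $m^*(\boldsymbol\alpha)\le E$. If $E\ge107$, then*

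$$
m^*(\boldsymbol\alpha)\ \ge\ \Big\lfloor E-\tfrac23\sqrt E\Big\rfloor .
$$

*Conversely, fix $a\in(0,1)$ and let $\alpha_1=a$, with the other coefficients equal. Then $E\to a^{-2}$ as $K\to\infty$, and $m^*(\boldsymbol\alpha)\le E-\frac23\sqrt E+2$ for all large $K$.*

For this last family, Proposition 1 certifies only about $\sqrt E$ samples.

The improvement also extends to several of the divergences considered by Mattei and Frellsen (2022, Example 6).

**Corollary 2 (divergence control).** *Suppose that $m\ge100$, that (1) holds, and that the weights form an infinite exchangeable sequence. Let $\phi:(0,\infty)\to\mathbb R$ satisfy $\phi''(x)=\int_{[0,\infty)}(x+y)^{-2}\,\nu(dy)$ for a positive measure $\nu$. Then $\mathbb E[\phi(\boldsymbol\alpha^T\mathbf w)]\le\mathbb E[\phi(R_m)]$. This covers $-\log x$, $x\log x$ and $(\sqrt x-1)^2$.*

### 3.3. Two extensions that fail

One might hope that the product in (1) orders arbitrary pairs of coefficient vectors. It does not, even when the variance points the same way.

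**Example 3 (two non-uniform averages).** Let $\boldsymbol\alpha=(27,14,7,1)/49$ and $\boldsymbol\beta=(27,13,9,0)/49$. Then $\prod_i(1-\alpha_i)=\prod_i(1-\beta_i)$ and $\mathrm{ESS}(\boldsymbol\alpha)>\mathrm{ESS}(\boldsymbol\beta)$. Yet $\mathcal L_{\boldsymbol\alpha}<\mathcal L_{\boldsymbol\beta}$ for some i.i.d. weights.

In the opposite direction, majorisation cannot be improved at all.

**Example 4 (no reverse guarantee).** We have $\mathcal L_{\boldsymbol\alpha}\le\mathcal L_m$ for all i.i.d. weights if and only if $\boldsymbol\alpha$ has at most $m$ nonzero entries.

## 4. From coefficients to a single sign change

We begin with two reductions. By monotone convergence, it suffices to compare the objectives for the weights $w_i+\eta$ and let $\eta\downarrow0$. By de Finetti's theorem, we may then condition on the directing measure, which almost surely has a finite mean. Constant weights give equality.

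So, **in Sections 4 and 5, the weights are i.i.d., non-constant, integrable, and bounded below by some $\eta>0$.** We also discard zero coefficients.

### 4.1. Laplace exponents

For $r>0$, set

$$
\psi(r)=-\log\mathbb E[e^{-rw_1}],\qquad g=\psi',\qquad v=-\psi''.
$$

Then $g(r)$ and $v(r)$ are the mean and variance of $w_1$ under the law tilted by $e^{-rw_1}$. Hence $\eta\le g\le\mu$ and $v>0$. The function $\psi$ is an increasing concave bijection of $[0,\infty)$, so

$$
\min(1,b)\,\psi(r)\le\psi(br)\le\max(1,b)\,\psi(r)\qquad(b>0). \tag{2}
$$

Put $\Psi(t)=\sum_i\psi(\alpha_it)$ and $\Psi_m(t)=m\psi(t/m)$. We use Frullani's formula $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, a standard tool for expected logarithms (see e.g. Merhav and Sason, 2020). Together with $e^x-1\ge x$, it gives

$$
\mathcal L_{\boldsymbol\alpha}-\mathcal L_m=\int_0^\infty\big(e^{-\Psi_m(t)}-e^{-\Psi(t)}\big)\frac{dt}t\ \ge\int_0^\infty\big(\Psi(t)-\Psi_m(t)\big)e^{-\Psi(t)}\frac{dt}t. \tag{3}
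$$

Taylor's formula reads $\psi(at)=\mu at-t^2\int_0^1(a-s)_+v(st)\,ds$ for $a\in[0,1]$. Therefore

$$
\Psi(t)-\Psi_m(t)=t^2\int_0^1D(s)\,v(st)\,ds, \tag{4}
$$

where

$$
D(s)=m\Big(\frac1m-s\Big)_+-\sum_i(\alpha_i-s)_+=B(s)-\min(ms,1),\qquad B(s)=\sum_i\min(\alpha_i,s).
$$

Majorisation is the case $D\ge0$. We use instead that $D$ changes sign at most once, in the spirit of Karlin and Novikoff (1963).

**Lemma 1 (single sign change).** *Let $s_*$ be the largest $s\in[0,1/m]$ with $D(s)\ge0$.*

*(a) We have $D\ge0$ on $[0,s_*]$ and $D\le0$ on $[s_*,1]$.*

*(b) If $m\ge2$ and (1) holds, then $\int_0^1D(s)(1-s)^{-2}ds\ge0$ and $\sum_i\alpha_i^2\le1/m$.*

*(c) If $\sum_i\alpha_i^2\le1/m$, then $B(s)\ge1-1/(4ms)$, $s_*\ge1/(2m)$, and $D$ vanishes on $[m^{-1/2},1]$.*

*Proof.* (a) The function $D$ is concave on $[0,1/m]$, vanishes at $0$, and is nonpositive on $[1/m,1]$.

(b) Since $\int_0^a(a-s)(1-s)^{-2}ds=-\log(1-a)-a$, we have

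$$
\int_0^1\frac{D(s)}{(1-s)^2}\,ds=\sum_i\log(1-\alpha_i)-m\log\Big(1-\frac1m\Big)\ge0 .
$$

By (a), $\int_0^1 D(s)\,ds\ge(1-s_*)^2\int_0^1 D(s)(1-s)^{-2}ds\ge0$. Finally, $2\int_0^1D(s)\,ds=1/m-\sum_i\alpha_i^2$.

(c) The bound on $B$ follows from $(a-s)_+\le a^2/(4s)$, and it gives $D(1/(2m))\ge0$. Moreover, $1/m$ and all the $\alpha_i$ are at most $m^{-1/2}$. ∎

### 4.2. A case where the variance can be trusted

**Proposition 2 (infinitely divisible weights).** *For any $m\ge1$, if the weights are i.i.d. and infinitely divisible, and $\mathrm{ESS}(\boldsymbol\alpha)\ge m$, then $\mathcal L_{\boldsymbol\alpha}\ge\mathcal L_m$.*

*Proof.* Adding $\eta$ preserves infinite divisibility. If $\Pi$ is the Lévy measure, then $v(r)=\int x^2e^{-rx}\,\Pi(dx)$ is nonincreasing. Lemma 1 gives $\int_0^1 D(s)v(st)\,ds\ge v(s_*t)\int_0^1 D(s)\,ds\ge0$. We conclude by (3) and (4). ∎

This includes gamma, inverse gamma and log-normal weights (Bondesson, 1992).

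### 4.3. The general case

In general $v$ can increase, and the integrands in (3) can be negative. We therefore integrate over $t$ first. For $s\in(0,1)$, define

$$
J(s)=(1-s)^2\int_0^\infty t\,v(st)\,e^{-\Psi(t)}\,dt .
$$

This is finite because $\int_0^\infty v\le\mu$ and $\Psi(t)\ge\eta t$. The factor $(1-s)^2$ is chosen to match Lemma 1(b).

**Proposition 3 (the key inequality).** *Let $m\ge100$ and $\sum_i\alpha_i^2\le1/m$. If $1/(2m)\le s\le m^{-1/2}$ and $0<s'<s$, then $J(s')\ge J(s)$.*

*Proof of Theorem 1, 1 ⇒ 2.* By Lemma 1 and Proposition 3, $D(s)\big(J(s)-J(s_*)\big)\ge0$ for all $s\in(0,1)$. Insert (4) into (3). Fubini's theorem applies because $|D|\le1$ and $t\int_0^1v(st)\,ds\le\mu$. We obtain

$$
\mathcal L_{\boldsymbol\alpha}-\mathcal L_m\ \ge\int_0^1\frac{D(s)}{(1-s)^2}J(s)\,ds\ \ge\ J(s_*)\int_0^1\frac{D(s)}{(1-s)^2}\,ds\ \ge\ 0. \qquad ∎
$$

## 5. Positive weights cannot be too skewed to the left

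### 5.1. How fast the tilted variance can grow

Define

$$
c=\frac v{g^2},\qquad z=e^{-\psi}\,\frac vg,\qquad \omega=e^{-\psi}\,\frac c{1+c}\in(0,1).
$$

The next lemma uses the positivity of the weights, much as the inequality of Bennett (1962) uses a one-sided bound.

**Lemma 2 (tilted moments).**

*(a) We have $v'/v\le g-v/g$. The functions $z$ and $\omega$ are nonincreasing.*

*(b) For $0<r\le r'$, the number $y=1-g(r')/g(r)$ satisfies*

$$
y\le c(r)\big(e^{\psi(r')-\psi(r)}-1\big), \tag{5}
$$

$$
y\le\omega(r)\,e^{\psi(r')}, \tag{6}
$$

$$
y\le\frac{\omega(r)}{1-\omega(r)}\big(e^{\psi(r')}-1\big). \tag{7}
$$

*Inequality (6) also holds for $r'<r$, since then $y<0$.*

*Proof.* (a) The first three moments of the tilted law are $g$, $g^2+v$ and $g^3+3gv-v'$. As the weights are positive, the Cauchy–Schwarz inequality gives $(g^2+v)^2\le g(g^3+3gv-v')$. This is the first claim. It follows that $(\log z)'=-g+v'/v+v/g\le0$. Also $(\log c)'=v'/v+2v/g\le g(1+c)$, so $(\log\omega)'=-g+(\log c)'/(1+c)\le0$.

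(b) We have $g(r)-g(r')=\int_r^{r'}z\,g\,e^{\psi}\le z(r)\big(e^{\psi(r')}-e^{\psi(r)}\big)$, which is (5). It can be rewritten as

$$
\frac{1-y}{1+c(r)}\ge1-\omega(r)e^{\psi(r')}.
$$

Since $1-y>0$ and $1/(1+c(r))\le1-\omega(r)\le1$, both (6) and (7) follow. ∎

### 5.2. Proof of the key inequality

We compare the integrands of $J(s')$ and $J(s)$ after a change of variables. The comparison is favourable except in a far tail, and we show that the gain near the origin exceeds the loss in that tail. Throughout, $s$ and all the $\alpha_i$ are at most $1/10$.

**Step 1: changing variables.** Put $\theta=s/(1-s)$, $\theta'=s'/(1-s')$ and $\lambda=\theta'/\theta\in(0,1)$. We may assume that

$$
s(1-\lambda)=\frac{s-s'}{1-s'}\le\frac1{2m}\le\frac1{200}. \tag{8}
$$

Indeed, (8) holds when $s=1/(2m)$, and also when $s-s'\le1/(4m)$. The general case follows by chaining finitely many such comparisons.

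Substituting $x=(1-s)t$ gives

$$
J(s)=\int_0^\infty x\,v(\theta x)\,e^{-\Psi(x+\theta x)}dx,
$$

and likewise for $s'$ with $\theta'$. Let $\rho=\theta x$, so that $x+\rho=\rho/s$, and define

$$
\Lambda(\rho)=\log\frac{v(\lambda\rho)\,e^{-\Psi(x+\lambda\rho)}}{v(\rho)\,e^{-\Psi(x+\rho)}},\qquad M=\int_0^\rho r\,v(r)\,dr=\psi(\rho)-\rho g(\rho).
$$

Then

$$
\theta^2\big(J(s')-J(s)\big)=\int\big(e^{\Lambda(\rho)}-1\big)\,e^{-\Psi(\rho/s)}\,dM. \tag{9}
$$

Set $\rho_i=\alpha_i\rho/s$ and $\delta(r,r')=g(r')-g(r)+v(r)/g(r)$. For $r\le\rho$, concavity gives $\Psi'(x+r)\ge\Psi'(\rho/s)=\sum_i\alpha_ig(\rho_i)$. By Lemma 2(a),

$$
\Lambda(\rho)=\int_{\lambda\rho}^\rho\Big(\Psi'(x+r)-\frac{v'(r)}{v(r)}\Big)dr\ \ge\ \sum_i\alpha_i\int_{\lambda\rho}^\rho\delta(r,\rho_i)\,dr. \tag{10}
$$

From now on we parametrise by $\tau=\psi(\rho)/s\in(0,\infty)$, and regard $M$ as a function of $\tau$. Thus $M'(\tau)=s\rho\,v(\rho)/g(\rho)$. By (2),

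$$
\psi(\rho_i)\le(s+\alpha_i)\tau,\qquad \psi(r)\ge\lambda s\tau\quad\text{for }r\ge\lambda\rho. \tag{11}
$$

Convexity gives $e^{\alpha_i\tau}\le1+10\alpha_i(e^{\tau/10}-1)$. As $\sum_i\alpha_i^2\le1/100$,

$$
\sum_i\alpha_ie^{\alpha_i\tau}\le X(\tau):=0.9+0.1\,e^{\tau/10}. \tag{12}
$$

**Step 2: two lower bounds on $\Lambda$.** Inequality (5), together with the monotonicity of $g$ when $r'<r$, gives

$$
\delta(r,r')\ge\frac{v(r)}{g(r)}\Big(2-e^{(\psi(r')-\psi(r))_+}\Big).
$$

Combining this with (8) and (10)–(12), we get

$$
\Lambda(\rho)\ge\big(2-e^{\tau/200}X(\tau)\big)\int_{\lambda\rho}^\rho \frac vg .
$$

Since $z$ is nonincreasing,

$$
\int_{\lambda\rho}^\rho\frac vg=\int_{\lambda\rho}^\rho ze^\psi\ge(1-\lambda)\rho\,z(\rho)\,e^{\lambda s\tau}\ge(1-\lambda)\,e^{-\tau/200}\,\frac{M'(\tau)}s.
$$

The function $2e^{-\tau/200}-X(\tau)$ is decreasing. It exceeds $0.85$ at $\tau=6$ and is positive at $\tau=21$. Hence

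$$
\Lambda(\rho)\ge0.85\,(1-\lambda)\frac{M'(\tau)}s\quad\text{for }\tau\le6,\qquad \Lambda(\rho)\ge0\quad\text{for }\tau\le21. \tag{13}
$$

For the tail, let $\bar\rho$ be the point where $\tau=6$, and put $\bar\omega=\omega(\bar\rho)$. Note that $\psi(\bar\rho)=6s\le0.6<\log2$. We claim that, for all $r,r'>0$,

$$
\delta(r,r')\ge-\bar\omega\,g(r)\,e^{\psi(r')}.
$$

If $r\ge\bar\rho$, this follows from (6) and $\omega(r)\le\bar\omega$. If $r<\bar\rho$, then (5) gives $g(r)-g(\bar\rho)\le v(r)/g(r)$. Thus $\delta(r,r')\ge g(r')-g(\bar\rho)\ge-\bar\omega g(\bar\rho)e^{\psi(r')}$ by (6), and $g(\bar\rho)\le g(r)$ proves the claim.

By (11), $\int_{\lambda\rho}^\rho g\le(1-\lambda)s\tau$. So the claim and (10)–(12) yield

$$
\Lambda(\rho)\ge-(1-\lambda)\,\bar\omega\,s\tau\,e^{s\tau}X(\tau). \tag{14}
$$

**Step 3: bounding the exponential factor.** Let

$$
A(\rho)=\sum_{i:\,\alpha_i\le s}\Big(\psi(\rho_i)-\frac{\alpha_i}s\psi(\rho)\Big).
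$$

This function is nondecreasing, because each term has derivative $(\alpha_i/s)(g(\rho_i)-g(\rho))\ge0$. For $\alpha_i>s$, (2) gives $s\tau\le\psi(\rho_i)\le\alpha_i\tau$. Consequently,

$$
B(s)\,\tau\le\Psi(\rho/s)-A(\rho)\le\tau .
$$

So $e^{A(\bar\rho)-\Psi(\rho/s)}$ is at least $e^{-\tau}$ for $\tau\le6$, and at most $e^{-B(s)\tau}$ for $\tau\ge6$. Using $e^\Lambda-1\ge\Lambda$, (13) and (14) in (9), we obtain

$$
\theta^2\big(J(s')-J(s)\big)\ge(1-\lambda)\,e^{-A(\bar\rho)}\,(P-N), \tag{15}
$$

where

$$
P=\frac{0.85}s\int_0^6M'(\tau)^2e^{-\tau}d\tau,\qquad N=\bar\omega s\int_{21}^\infty\tau X(\tau)\,e^{-(B(s)-s)\tau}\,dM(\tau).
$$

We will bound both in terms of $\gamma=\bar\omega/(1-\bar\omega)$.

**Step 4: the gain.** Write $u=\psi(\rho)=s\tau$, and suppose that $\tau\le6$. Then $c/(1+c)\ge\omega\ge\bar\omega$ at $\rho$, so $c(\rho)\ge\gamma$. Since $u-M=\rho g(\rho)>0$,

$$
\frac{dM}{du}=c(\rho)\,(u-M)\ge\gamma\,(u-M).
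$$

Integrating from $0$ and using $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$ gives

$$
M\ge u-\frac{1-e^{-\gamma u}}\gamma\ge\frac{\gamma u^2}{2+\gamma u}.
$$

Now $\bar\omega\le e^{-6s}$ implies $\gamma\le1/(6s)$, so $\gamma u\le1$. As $u\le0.6$, it follows that $(1+\gamma u/2)^2\le1+\frac54\gamma u\le1+\gamma$. Since $\gamma/(1+\gamma)=\bar\omega$, we get $M^2\ge\gamma\bar\omega u^4/4$.

By the Cauchy–Schwarz inequality,

$$
\int_0^\tau (M')^2\ge \frac{M(\tau)^2}{\tau}\ge\frac{\gamma\bar\omega s^4\tau^3}{4}\qquad(\tau\le6).
$$

An integration by parts against the decreasing function $e^{-\tau}$ then gives

$$
P\ge0.85\cdot\frac34\,\gamma\bar\omega s^3\int_0^6\tau^2e^{-\tau}d\tau=0.85\cdot\frac34\,(2-50e^{-6})\,\gamma\bar\omega s^3>1.19\,\gamma\bar\omega s^3. \tag{16}
$$

**Step 5: the loss.** For $\tau\ge6$, Fubini's theorem and (7) give

$$
\begin{aligned}
M(\tau)-M(6)&=\int_0^\rho\big(g(\max(r,\bar\rho))-g(\rho)\big)\,dr\\
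&\le\Big(1-\frac{g(\rho)}{g(\bar\rho)}\Big)\int_0^\rho g\ \le\ \gamma\,(e^{u}-1)\,u\ \le\ \gamma s^2\tau^2e^{s\tau}.
\end{aligned} \tag{17}
$$

Put $d=B(s)-2s-0.1$. By Lemma 1(c), $B(s)-2s\ge1-1/(4ms)-2s$. The right-hand side is concave in $s$, and it is at least $0.49$ at both $s=1/(2m)$ and $s=m^{-1/2}$. Hence $d\ge0.39$.

For $\tau\ge21$, we have $X(\tau)\le0.211\,e^{\tau/10}$. Therefore $N\le0.211\,\bar\omega s\int_{21}^\infty h\,dM$, where $h(\tau)=\tau e^{-(d+s)\tau}$. On this range $h$ decreases to zero, and

$$
-h'(\tau)\,e^{s\tau}\le(d+0.1)\,\tau e^{-d\tau}\le0.49\,\tau e^{-0.39\tau},
$$

because the middle expression decreases in $d$. Tonelli's theorem and (17) give

$$
\int_{21}^\infty h\,dM=\int_{21}^\infty-h'(\tau)\big(M(\tau)-M(21)\big)\,d\tau\le0.49\,\gamma s^2\int_{21}^\infty\tau^3e^{-0.39\tau}d\tau .
$$

The last integral equals

$$
e^{-8.19}\Big(\frac{9261}{0.39}+\frac{1323}{0.39^2}+\frac{126}{0.39^3}+\frac6{0.39^4}\Big)<9.7 .
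$$

Thus $N<1.01\,\gamma\bar\omega s^3$. By (16), $P>N$, and (15) proves Proposition 3. ∎

## 6. Conclusion

For i.i.d. weights and $m\ge100$, a single product decides whether a non-uniform average is always worth $m$ uniformly averaged samples. The convex order can understate the answer quadratically. The variance overstates it by at most about $\frac23\sqrt{\mathrm{ESS}}$, and this error comes from rare small weights. Heavy right tails cause no further loss.

Two cases remain open. Condition (1) is necessary for every $m$, but we have not proved it sufficient for $2\le m<100$. The threshold comes from the tail estimate in Step 5, and we do not claim that it is optimal. Our proof also uses conditional independence. Unlike the majorisation result, it therefore does not cover finite exchangeable vectors that cannot be extended to infinite sequences.

## Appendix A. Proofs of examples and corollaries

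Let $f(a)=-\log(1-a)-a=\sum_{j\ge2}a^j/j$. For $m\ge2$, condition (1) is equivalent to $\sum_if(\alpha_i)\le mf(1/m)$. Moreover,

$$
\frac1{2m}+\frac1{3m^2}\le mf(1/m)\le\frac1{2(m-1)}. \tag{18}
$$

**Example 2.** Here $0.001745<\sum_if(\alpha_i)<0.001746$. On the other hand, $287f(1/287)>0.001746$ and $288f(1/288)<0.001741$. Since $mf(1/m)$ decreases in $m$, Theorem 1 gives $m^*(\boldsymbol\alpha)=287$. ∎

**Corollary 1.** The bound $m^*\le E$ follows from Example 1 and Lemma 1(b).

Suppose that $E\ge107$. Set $a=E^{-1/2}$ and $m=\lfloor E-\frac23\sqrt E\rfloor$, so that $m\ge100$. Since $\sum_i\alpha_i^j\le a^j$ for $j\ge2$, and $a\le1/2$,

$$
\sum_if(\alpha_i)\le f(a)\le\frac{a^2}2\Big(1+\frac{2a}3+a^2\Big).
$$

We also have $1/m\ge a^2/(1-2a/3)\ge a^2(1+2a/3+4a^2/9)$. By (18),

$$
mf(1/m)\ge\frac{a^2}2\Big(1+\frac{2a}3+\frac{10a^2}9\Big).
$$

So (1) holds, and Theorem 1 applies.

For the converse, let $\alpha_1=a$. If $m^*\ge2$, Example 1 and (18) give $a^2(1+2a/3)\le2f(a)\le1/(m^*-1)$. Hence, in all cases,

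$$
m^*\le1+\frac{a^{-2}}{1+2a/3}\le\frac1{a^2}-\frac2{3a}+\frac{13}9 .
$$

Since $E\to a^{-2}$ and $13/9<2$, the claim follows. ∎

**Corollary 2.** Integrating the formula for $\phi''$ twice gives

$$
\phi(x)-\phi(\mu)-\phi'(\mu)(x-\mu)=\int\Big(\frac{x-\mu}{\mu+y}-\log\frac{x+y}{\mu+y}\Big)\nu(dy),
$$

and the integrand is nonnegative. Apply Theorem 1 to the weights $w_i+y$, then use Tonelli's theorem. The three examples correspond to a unit mass at $0$, to $dy$, and to $\pi^{-1}y^{-1/2}dy$. ∎

**Example 3.** The products agree because $35\cdot42\cdot48=36\cdot40\cdot49$. The sums of squares are $975/49^2$ and $979/49^2$.

Take the weights of Example 1 with $\varepsilon=p^2$. Outcomes with exactly one small weight contribute $O(p^3)$ to $\mathcal L_{\boldsymbol\alpha}-\mathcal L_{\boldsymbol\beta}$, because the products agree. Outcomes with three or more contribute $O(p^3\log(1/p))$. Therefore, as $p\to0$,

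$$
\frac{\mathcal L_{\boldsymbol\alpha}-\mathcal L_{\boldsymbol\beta}}{p^2}\longrightarrow\log\prod_{i<j}\frac{1-\alpha_i-\alpha_j}{1-\beta_i-\beta_j}=\log\frac{41\cdot34\cdot28\cdot21\cdot15\cdot8}{40\cdot36\cdot27\cdot22\cdot13\cdot9}=\log\frac{98\,360\,640}{100\,077\,120}<0. \qquad ∎
$$

**Example 4.** Let $n$ be the number of nonzero coefficients. If $n\le m$, the inequality follows from Corollary 1 of Mattei and Frellsen (2022). If $n>m$, take the weights of Example 1 with $p=1/2$ and let $\varepsilon\to0$. Then

$$
\mathcal L_{\boldsymbol\alpha}-\mathcal L_m=(2^{-m}-2^{-n})\log(1/\varepsilon)+O(1)\longrightarrow+\infty. \qquad ∎
$$
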